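# A Speed Limit for Lipschitz Continuous-time Distributed Optimization, and a PID Algorithm That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a continuous-time distributed optimization algorithm can converge when its closed-loop vector field is $\Lambda$-Lipschitz and its links have latency $\tau\ge0$. The algorithm may be nonlinear, time-varying and of any order, and may use any local information about the costs at a bounded number of probe points. For every sufficiently large condition number $\kappa$, we construct one random problem, in a fixed polynomial dimension, that limits the exponential rate of every such algorithm. A second-order PID algorithm attains the limit for smooth convex local costs with a strongly convex weighted sum. In these dimensions, on every connected undirected graph of diameter $\Delta\ge1$, the optimal rate for the worst agent weights is of order $1/((\Lambda^{-1}+\tau)\Delta\sqrt\kappa)$. Finally, for $\tau>0$ we exhibit networks on which first-order PID and second-order PI algorithms with uniform gains are quadratically slower, however they are tuned.

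## I. Introduction

In distributed optimization (DO), agents minimize a sum of private costs by communicating with their neighbors. Many continuous-time DO algorithms are feedback controllers, including Proportional-Integral (PI) dynamics [2], [3] and momentum flows [4]. Tao, Yue and Cao [1] proposed first-order and second-order Proportional-Integral-Derivative (PID) algorithms, and their simulations show faster convergence than PI. This raises two questions. Can a more elaborate controller be much faster than PID? Does the derivative term give a provable advantage?

The first question needs a normalization, because rescaling time makes any flow arbitrarily fast [5]. We use the Lipschitz constant of the closed-loop vector field, a measure of stiffness similar to that of [6]. The closest lower bound is due to Muehlebach and Jordan [7], who treat time-invariant flows for a single agent through their linearization at the minimizer. They bound the rate of order-$k$ flows by $\kappa^{-1/k}$, and by $\kappa^{-1/2}$ if arbitrarily fast modes are excluded. No dimension-free argument of this kind can cover all Lipschitz flows: Section IV gives a one-dimensional flow whose rate does not depend on $\kappa$.

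In discrete time, oracle lower bounds are classical [8], [9], and network versions are known under span assumptions [10]–[12]. With $\chi$ the network condition number, the optimal order $\sqrt{\kappa\chi}$ is attained in [13] for strongly convex local costs. It is attained up to a logarithm in [14] when only the sum is strongly convex. These lower bounds count queries or rounds. A flow makes a continuum of queries in every time interval, and for $\tau=0$ each agent influences every other agent immediately.

This paper proves three results.

1. **A speed limit (Theorem 1).** For large $\kappa$ and polynomially large dimension, no Lipschitz algorithm with a local oracle has a rate above $C/(T_D\sqrt\kappa)$. Here $T_D=(D+1)/\Lambda+D\tau$, and $D$ is the largest distance between two groups that each carry a quarter of the weight. One problem of fixed dimension works for all times. To our knowledge, this is new even for a single agent.
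2. **Optimality of PID (Theorem 2 and Corollary 1).** For convex local costs, a variant of the second-order algorithm of [1] has a rate of order at least $1/((\Lambda^{-1}+\tau)\sqrt{\kappa\chi})$. This matches the limit on every graph for the worst weights, and on rings, square grids and expanders for equal weights.
3. **A separation (Theorem 3).** On a tree with $3M+1$ agents and $\tau>0$, this algorithm has a rate of order at least $1/(\tau M)$. With uniform gains, first-order PID and second-order PI have rate $O(1/(\tau M^2))$.

The hard problem starts from Nesterov's chain [9], split between distant agents as in [10], [11]. It also uses hidden random directions [15], a cutoff for distant queries in the spirit of [16], and nested scales as in [8]. The main new step is a propagation estimate of Lieb–Robinson type [17] that runs along the graph and the hidden chain together.

Section II defines the model, Section III states the results, and Section IV gives two examples. Section V concludes, and the proofs are in Section VI.

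## II. PRELIMINARY

### A. Notations

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$, and $a_+=\max(a,0)$. The space $\mathbb R^n$ has the Euclidean norm, and a function is $l$-smooth if its gradient is $l$-Lipschitz. The graph $\mathcal G$ is undirected and connected, with $N\ge1$ agents, hop distance $\operatorname{dist}$ and diameter $\Delta$.

### B. Problem Statement

Given weights $\pi_i>0$ with $\sum_i\pi_i=1$, consider

$$\min_{z\in\mathbb R^n} f(z)=\sum_{i=1}^N\pi_if_i(z).\tag{1}$$

**Assumption 1.** Each $f_i$ is convex and $l$-smooth, and $f$ is $m$-strongly convex.

Let $z^*$ be the minimizer and $\kappa=l/m$. Let $D$ be the maximum of $\operatorname{dist}(A_0,A_1)$ over sets of agents with $\pi(A_0),\pi(A_1)\ge1/4$. For a single agent, $D=0$.

Agent $i$ has a state $\xi_i$ in an arbitrary finite-dimensional normed space, with $\xi_i(t)=0$ for $t\le0$. Its estimate is $x_i=o_i(\xi_i)$, where $o_i$ is a fixed 1-Lipschitz map. The state obeys

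$$\dot\xi_i(t)=\Phi_i[f_i](t,X_i(t)).\tag{2}$$

Here $X_i(t)$ consists of $\xi_i(t)$, $\xi_i(t-\tau)$ and the states $\xi_j(t-\tau)$ of the neighbors. Its norm is the largest norm of these entries.

**Definition 1.** System (2) belongs to $\mathcal A(\Lambda,\tau,K)$ if the following hold for all convex $l$-smooth local costs.

- *Gain.* The map $\Phi_i[f_i](t,\cdot)$ is $\Lambda$-Lipschitz.
- *Local oracle.* There are probe points $p_{i1}(t,X),\dots,p_{iK}(t,X)\in\mathbb R^n$, given by maps independent of the costs, such that $\Phi_i[f_i](t,X)=\Phi_i[g_i](t,X)$ whenever $f_i=g_i$ near every probe point.
- *Bounded forcing.* For some $B\ge1$, we have $\|\Phi_i[f_i](t,0)\|\le\Lambda B$ whenever $f_i(0)=0$ and $\|\nabla f_i(0)\|\le l$.

All maps are jointly Borel, with locally uniform convergence on the costs. Solutions are absolutely continuous.

The design may depend on $\mathcal G,\pi,l,m,n$, and the probe maps may be discontinuous. Define the optimal rate $\rho^*$ as the supremum of those $\rho$ for which some algorithm in $\mathcal A(\Lambda,\tau,K)$ achieves $\max_i\|x_i(t)-z^*\|=O(e^{-\rho t})$ on every problem satisfying Assumption 1.

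## III. MAIN RESULTS

### A. The Speed Limit

Let $\kappa\ge2.5\times10^5$, and set

$$\theta=\frac{50}{\sqrt\kappa}\le\frac1{10},\quad q=1-\theta,\quad W=\Big\lceil\frac8\theta\ln\frac1\theta\Big\rceil,\quad\delta=\frac{\theta}{16W}.$$

Choose orthogonal subspaces $E_0,\dots,E_{W-1}$ of $\mathbb R^n$, each of dimension $b=\lfloor n/W\rfloor\ge1$. For $k\ge1$, draw $u_k$ independently and uniformly from the unit sphere of $E_{k\bmod W}$. Let $\mathcal F_k$ be the $\sigma$-algebra generated by $u_1,\dots,u_k$. Define

$$z_k=\sum_{j=1}^kq^ju_j,\qquad y_k(x)=\frac{x-z_{k-1}}{q^k},\qquad w_k=u_k-u_{k+1},$$

$$s_k(x)=\langle w_k,y_k(x)\rangle-\delta h(y_k(x)),\qquad h(y)=(\|y\|-2/\theta)_+^2.$$

Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,\theta/4]$, $\phi'=1$ on $[\theta/2,\infty)$ and $0\le\phi''\le5/\theta$. The terms of the chain are

$$\psi_0(x)=-\frac q\theta\langle u_1,x\rangle,\qquad\psi_k(x)=\frac{q^{2k+1}}\theta\phi(s_k(x))\quad(k\ge1).$$

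For $k\ge1$, the term $\psi_k$ vanishes outside the closed set $S_k=\{s_k\ge\theta/4\}$. Take $A_0,A_1$ attaining $D$, write $A_k=A_{k\bmod2}$, and put

$$f_i^k(x)=m\|x\|^2+2m\sum_{0\le j<k}\frac{\mathbf 1[i\in A_j]}{\pi(A_j)}\psi_j(x),\qquad f_i=f_i^\infty.\tag{3}$$

The truncation $f_i^k$ is $\mathcal F_k$-measurable.

**Lemma 1.** The construction has the following properties.

(a) For $0\le k\le\infty$, each $f_i^k$ is $m$-strongly convex and $l$-smooth, with $f_i^k(0)=0$ and $\|\nabla f_i^k(0)\|\le l$. The minimizer of $f$ is $z^*=z_\infty$, and $1/2\le\|z^*\|\le1/\theta$.

(b) The set $S_k$ contains the closed ball of radius $\theta q^k/4$ about $z^*$, and $S_{k+W}\subset S_k$.

(c) If $x$ is an $\mathcal F_j$-measurable point and $k>j$, then

$$\mathbb P(x\in S_k\mid\mathcal F_j)\le\big(2e^{-b\theta^4/2048}\big)^{\lceil(k-j)/W\rceil}.$$

*Proof:* See Appendix A.

**Theorem 1.** Let $\kappa\ge2.5\times10^5$ and $T_D=(D+1)/\Lambda+D\tau$. Suppose that

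$$n\ge C\kappa^3(\ln\kappa)^2\big(\Lambda T_D+\ln(NK)\big).\tag{4}$$

Run any algorithm in $\mathcal A(\Lambda,\tau,K)$ on the costs (3), and let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, simultaneously for all agents $i$ and all $t\ge0$,

$$\|x_i(t)-z^*\|\ge\frac1{\sqrt\kappa}\exp\left(-C\,\frac{t+\Lambda^{-1}\ln(B\kappa/\varepsilon)}{T_D\sqrt\kappa}\right).\tag{5}$$

In particular, $\rho^*\le C/(T_D\sqrt\kappa)$.

*Proof:* See Appendix B.

**Remark 1.** The distribution of the costs does not depend on the algorithm. Conditioning on the random seed therefore covers randomized algorithms with common constants $\Lambda,K,B$. Every hard local cost is strongly convex, so the limit also holds for any larger cost class, including that of [1].

**Remark 2.** For $\tau=0$, Definition 1 may be used with a positive continuous gain $\Lambda(t)$. A change of time gives (5) with $\int_0^t\Lambda(s)\,ds$ in place of $\Lambda t$. Thus, as $\epsilon\to0$, accuracy $\epsilon$ requires an integrated gain of at least $c(D+1)\sqrt\kappa\ln(1/\epsilon)$, even if the gain blows up at a prescribed time.

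### B. An Optimal Second-order PID Algorithm

Choose $a_{ij}\ge0$, supported on the edges, with $\pi_ia_{ij}=\pi_ja_{ji}$ and $\sum_ja_{ij}\le1/2$. Give stacked vectors the inner product $\sum_i\pi_i\langle x_i,x_i'\rangle$ and the corresponding norm. The Laplacian $(\mathcal Lx)_i=\sum_ja_{ij}(x_i-x_j)$ is then self-adjoint, and $0\preceq\mathcal L\preceq I$. Suppose that $\mathcal L\succeq\Pi/\chi$ for some $\chi\ge1$, where $\Pi$ projects onto the orthogonal complement of the consensus vectors.

**Algorithm 1: Second-order PID with predicted positions**

*Initialization:* Set $r=1/\sqrt{\kappa\chi}$ and $T=7/\Lambda+C_0\tau$, where $C_0$ is a sufficiently large absolute constant. All states vanish for $t\le0$.

*Dynamics for agent $i$:*

$$\begin{aligned}
T\dot x_i&=v_i,\qquad y_i=x_i+v_i,\\
T\dot v_i&=-\frac1{l\chi}\nabla f_i(y_i)-\mu_i-\lambda_i-2rv_i,\\
T\dot\lambda_i&=r\mu_i,\\
\mu_i(t)&=\sum_ja_{ij}\big(y_i(t-\tau)-y_j(t-\tau)\big).
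\end{aligned}\tag{6}$$

Since $y_i=x_i+T\dot x_i$, the coupling $\mu_i$ contains the P and D terms. The I term is $\lambda_i$, and $2rv_i$ is the friction emphasized in [1]. Unlike in [1], the gradient and the integrator also use the predicted position, as in Nesterov's look-ahead step [9]. Each agent transmits only $y_i$.

**Theorem 2.** Algorithm 1 belongs to $\mathcal A(\Lambda,\tau,1)$. Under Assumption 1, with $x^*=\mathbf 1\otimes z^*$ and $G^2=\sum_i\pi_i\|\nabla f_i(z^*)\|^2$,

$$\|x(t)-x^*\|\le C\sqrt\kappa\Big(\|z^*\|+\frac Gl\Big)\exp\left(-\frac{ct}{(\Lambda^{-1}+\tau)\sqrt{\kappa\chi}}\right).$$

*Proof:* See Appendix C.

**Corollary 1.** Let $N\ge2$ and $\kappa\ge2.5\times10^5$, and let (4) hold with $\Delta$ in place of $D$. On every connected graph,

$$\inf_\pi\rho^*\asymp\frac1{(\Lambda^{-1}+\tau)\,\Delta\sqrt\kappa}.$$

For every $\pi$, a rate of this order is achieved by Algorithm 1 applied to an equivalent reweighted problem.

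*Proof:* See Appendix D.

**Remark 3.** For fixed weights, Theorems 1 and 2 match whenever $\chi=O(D^2)$. With equal weights, this includes rings, square grids and bounded-degree expanders. They also match for a single agent with $\tau=0$, where $\rho^*\asymp\Lambda/\sqrt\kappa$ under the hypotheses of Theorem 1.

### C. The Effect of the Derivative Term

Let $L$ be the unweighted Laplacian, $\hat x(t)=x(t-\tau)$ and $\nabla F(x)=\operatorname{col}(\nabla f_i(x_i))$. With latency, the first-order PID algorithm of [1] becomes

$$\dot x=-c_1\nabla F(x)-c_2L\hat x-\lambda-c_3L\dot{\hat x},\qquad\dot\lambda=c_4L\hat x.\tag{7}$$

The second-order algorithm of [1], with its derivative coupling removed, becomes

$$\ddot x=-c_1\nabla F(x)-c_2L\hat x-c_3\lambda-c_5\dot x,\qquad\dot\lambda=L\hat x.\tag{8}$$

Consider a center joined to three paths, called legs, of $M$ agents each. Take $n=1$ and equal weights. The center and the first leg have cost $z^2/2$. The tips of the other two legs have costs $z$ and $-z$, and all remaining costs vanish. Assumption 1 holds with $\kappa=3$, and $z^*=0$.

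**Theorem 3.** Let $\tau>0$ and $M\ge22$. Start (7) or (8) from zero on this problem, with any $c_1>0$ and any nonnegative values of the other gains. If $x(t)=O(e^{-\rho t})$, then

$$\rho\le\frac{213}{\tau M^2}.$$

Algorithm 1, with $\Lambda=1/\tau$ and $a_{ij}=1/6$ on all edges, has rate at least $c/(\tau M)$.

*Proof:* See Appendix E.

**Remark 4.** The proof uses only the legs with linear costs, so evaluating the gradient at a predicted position does not help (7) or (8). The theorem does not cover gains that vary from edge to edge. A related loss of acceleration for centralized momentum methods under delay is proved in [18].

## IV. EXAMPLES

### A. Example 1

The simulations in [1] use rings with equal weights. On a ring, $a_{ij}=1/4$ allows $\chi=N^2/4$, and two opposite arcs give $D\ge N/8$. Under the hypotheses of Theorem 1,

$$\rho^*\asymp\frac1{(\Lambda^{-1}+\tau)N\sqrt\kappa}.$$

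At the same gain, additional states or nonlinear feedback can improve the worst-case rate of Algorithm 1 by at most a constant factor.

### B. Example 2

Theorem 1 needs some condition on the dimension. Let $N=n=1$, $|z^*|\le\sqrt\kappa$ and $R(t)=\sqrt\kappa\,e^{-\Lambda t/4}$. Let $J_t$ be the piecewise linear interpolation of $\operatorname{sign}f'$ on the lattice $R(t)\mathbb Z$. The flow

$$\dot x=-\tfrac12\Lambda R(t)J_t(x),\qquad x(0)=0,$$

belongs to $\mathcal A(\Lambda,0,2)$. If $|x-z^*|>R$, both probes lie on the same side of $z^*$, so $\frac d{dt}|x-z^*|=2\dot R$. Hence $|x(t)-z^*|\le2R(t)$ for all $t$. The rate is at least $\Lambda/4$ for every $\kappa$.

## V. CONCLUSION

For large condition numbers and polynomially large dimension, Lipschitz continuous-time algorithms with local oracles obey a common speed limit. For convex local costs, second-order PID attains it on every undirected connected graph in the worst case over the weights. Under latency and uniform gains, removing either the inertia or the derivative coupling can square the dependence on the network size. The smallest dimension in which the limit holds is not determined here, and the matching upper bound is not proved for nonconvex local costs.

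## VI. APPENDIX

### A. Appendix A

The parameters satisfy

$$q^W\le\theta^8,\qquad W\le2\theta^{-2},\qquad\frac{28}{\delta\theta}\le896\,\theta^{-4}\le\theta^{-7}.\tag{9}$$

Write $z^*=z_\infty$, $y_k^*=y_k(z^*)=\sum_{j\ge0}q^ju_{k+j}$ and $\sigma_k=\|x-z^*\|/q^k$. Then $\|y_k(x)-y_k^*\|=\sigma_k$. Any $W$ consecutive vectors $u_k$ are orthonormal, so

$$\|y_k^*\|\le1/\theta,\qquad\|w_k\|=\sqrt2,\qquad\langle w_k,y_k^*\rangle\ge\theta-4\theta^8.$$

Also $\langle u_1,z^*\rangle\ge q(1-2\theta^8)\ge1/2$ and $z^*=qy_1^*$, which give the bounds on $\|z^*\|$.

*Part (b).* If $\sigma_k\le\theta/4$, then $\|y_k\|<2/\theta$ and $s_k>\theta/2$. Thus $x\in S_k$, and $\psi_k$ is affine near $x$ with gradient $q^{k+1}w_k/\theta$.

If $x\in S_k$, then $\delta h(y_k)\le\sqrt2\|y_k\|$. Since $h(y)\ge\|y\|^2/4$ for $\|y\|\ge4/\theta$, we get $\|y_k\|\le6/\delta$ and $\sigma_k\le7/\delta$. For $x\in S_{k+W}$, (9) therefore gives $\sigma_k\le7q^W/\delta\le\theta/4$. This proves (b).

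*Part (a).* Each finite truncation has a Lipschitz gradient and is twice differentiable outside finitely many spheres. It suffices to bound its Hessian at points $x\ne z^*$ outside these spheres.

Only indices in $\mathcal I=\{k:x\in S_k,\ \sigma_k>\theta/4\}$ contribute curvature to the chain. They satisfy $\theta/4<\sigma_k\le7/\delta$. By (9), any two differ by at most $7\theta^{-1}\ln(1/\theta)\le W-2$. Hence $|\mathcal I|\le W$, and orthonormality gives

$$\sum_{k\in\mathcal I}\langle w_k,a\rangle^2\le4\quad\text{for every unit vector }a.\tag{10}$$

With $g_k=w_k-\delta\nabla h(y_k)$,

$$\nabla^2\psi_k=\frac q\theta\big[\phi''(s_k)g_kg_k^{\mathrm T}-\delta\phi'(s_k)\nabla^2h(y_k)\big],\qquad0\preceq\nabla^2h\preceq2I.$$

Let $\nu_k=(\|y_k\|-2/\theta)_+$ and $a_0=(x-z^*)/\|x-z^*\|$. Since $\sigma_k\le\nu_k+3/\theta$, every $k\in\mathcal I$ satisfies

$$\delta\nu_k^2\le\langle w_k,y_k^*\rangle+\sigma_k|\langle w_k,a_0\rangle|\le\nu_k|\langle w_k,a_0\rangle|+6/\theta.$$

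Young's inequality gives $(\delta\nu_k)^2\le\langle w_k,a_0\rangle^2+12\delta/\theta$. Thus $\sum_{\mathcal I}(\delta\nu_k)^2\le5$. Using $\|\nabla h(y_k)\|=2\nu_k$ and (10), we obtain $\sum_{\mathcal I}g_kg_k^{\mathrm T}\preceq(8+40)I$. The coefficients $\mathbf 1[i\in A_j]/\pi(A_j)$ lie in $[0,4]$, so

$$mI=2m\Big(1-\frac{8\delta W}\theta\Big)I\preceq\nabla^2f_i^k\preceq2m\Big(1+\frac{960}{\theta^2}\Big)I\preceq lI.$$

The bound $\|y_k\|\le6/\delta$ on $S_k$ shows that the series over $k\ge1$ and its gradient converge uniformly. Hence $f_i$ inherits both bounds. At $z^*$, the sum telescopes:

$$\sum_{k\ge0}\nabla\psi_k(z^*)=-\frac q\theta u_1+\sum_{k\ge1}\frac{q^{k+1}}\theta(u_k-u_{k+1})=-z^*.$$

Therefore $\nabla f(z^*)=0$.

Finally, $0\notin S_k$ for every $k\ge1$. For $k<W$, this holds because $w_k\perp z_{k-1}$. For $k\ge W$, it holds because $\sigma_k\ge\theta^{-8}/2>7/\delta$ at $x=0$. Hence $f_i^k(0)=0$ and $\|\nabla f_i^k(0)\|\le8m/\theta\le l$.

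*Part (c).* On $S_k$ we have $y_k\ne0$ and

$$\langle w_k,y_k\rangle\ge\theta/4+\delta h(y_k)\ge\theta^2\|y_k\|/16.$$

The last inequality is immediate if $\|y_k\|\le4/\theta$. Otherwise, use $\theta/4+\delta\|y_k\|^2/4\ge\frac12\sqrt{\theta\delta}\,\|y_k\|$ and (9). So one of $u_k$ and $-u_{k+1}$ has inner product at least $\theta^2/32$ with $y_k/\|y_k\|$.

A uniform unit vector in $\mathbb R^b$ has inner product at least $s>0$ with a fixed vector of norm at most one with probability at most $e^{-bs^2/2}$ [20]. Since $y_k(x)$ is $\mathcal F_{k-1}$-measurable,

$$\mathbb P(x\in S_k\mid\mathcal F_{k-1})\le2e^{-b\theta^4/2048}.$$

By (b), $x\in S_k$ implies $x\in S_{k'}$ for all $k'=k,k-W,\dots$ exceeding $j$. There are $\lceil(k-j)/W\rceil$ such indices, and each event $\{x\in S_{k'}\}$ is $\mathcal F_{k'+1}$-measurable. Successive conditioning proves (c). ∎

### B. Appendix B

Set $\alpha=30\Lambda$, $\beta=1+\alpha\tau$ and $\gamma=1+\beta D$. Then $\Lambda T_D\le\gamma\le30\Lambda T_D$. Condition (4) ensures that $b\theta^4/2048\ge\ln2+W(5\gamma+\ln(NK))$. By Lemma 1(c), any family of at most $NK$ points that are $\mathcal F_j$-measurable satisfies

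$$\mathbb P(\text{some point lies in }S_k\mid\mathcal F_j)\le e^{-5\gamma(k-j)},\qquad k>j.\tag{11}$$

Let $\xi^k$ be the trajectory for the costs $f_i^k$, with arguments $X_i^k$, and let $\xi=\xi^\infty$. By Picard iteration, $\xi^k$ is $\mathcal F_k$-measurable. Gronwall's inequality gives, for all $j,k\le\infty$,

$$\|\xi_i^k(t)\|\le B(e^{\Lambda t}-1),\qquad\|\Phi_i[f_i^j](t,X_i^k(t))\|\le\Lambda Be^{\Lambda t}.\tag{12}$$

*(i) Comparison of consecutive truncations.* Define

$$M_k(t)=\max_ie^{\beta\operatorname{dist}(i,A_k)}\|\xi_i^{k+1}(t)-\xi_i^k(t)\|,\qquad\tilde M_k(t)=M_k(t)+e^\beta M_k(t-\tau).$$

Both are $\mathcal F_{k+1}$-measurable. The distances of two neighbors to $A_k$ differ by at most one, so

$$\|X_i^{k+1}-X_i^k\|\le e^{-\beta\operatorname{dist}(i,A_k)}\tilde M_k.\tag{13}$$

The difference $G_i^k=\Phi_i[f_i^{k+1}]-\Phi_i[f_i^k]$ is $2\Lambda$-Lipschitz in $X$ and vanishes for $i\notin A_k$. Hence

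$$M_k(t)\le\int_0^t\Big(\Lambda\tilde M_k(s)+\max_{i\in A_k}\|G_i^k(s,X_i^k(s))\|\Big)ds.\tag{14}$$

For $0\le j<k$, let $I_{jk}(s)$ indicate that some probe along $\xi^j$ lies in $S_k$ at time $s$. If $I_{jk}(s)=0$, the local oracle property gives $G_i^k(s,X_i^j(s))=0$. We claim that, for $k\ge1$ and $i\in A_k$,

$$\|G_i^k(s,X_i^k)\|\le2\Lambda\Big(e^{-\beta D}\tilde M_{k-1}+\sum_{j=0}^{k-2}I_{j+1,k}\tilde M_j+I_{0k}Be^{\Lambda s}\Big).\tag{15}$$

If all the indicators equal one, this follows from (12). Otherwise, let $j_0<k$ be the largest index with $I_{j_0k}=0$. Then

$$\|G_i^k(s,X_i^k)\|\le2\Lambda\sum_{j=j_0}^{k-1}\|X_i^{j+1}-X_i^j\|.$$

Apply (13). In the last term, $\operatorname{dist}(i,A_{k-1})\ge D$. In every other term, $I_{j+1,k}=1$. This proves (15).

*(ii) The propagation estimate.* Let $a_k=\sup_{t\ge0}e^{-\alpha t}\,\mathbb EM_k(t)$, which is finite by (12). Since $\beta-\alpha\tau=1$, we have $\mathbb E\tilde M_k(s)\le4a_ke^{\alpha s}$. Conditioning on $\mathcal F_{j+1}$ and using (11),

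$$\mathbb E[I_{j+1,k}\tilde M_j]\le e^{-5\gamma(k-j-1)}\mathbb E\tilde M_j.$$

Thus (14) and (15) give

$$30a_k\le4a_k+8e^{-\beta D}a_{k-1}+8\sum_{j=0}^{k-2}e^{-5\gamma(k-j-1)}a_j+2Be^{-5\gamma k}.$$

By (12), this also holds for $k=0$ with $a_{-1}=0$. If $a_j\le Be^{-\gamma j}$ for all $j<k$, then

$$26a_k\le\Big(8e+8\sum_{j\ge1}e^{-3j}+2\Big)Be^{-\gamma k}\le25Be^{-\gamma k}.$$

By induction, $a_k\le Be^{-\gamma k}$ for all $k$.

Next we check that $\xi^k\to\xi$. By Lemma 1(b), $\bigcup_{k'\ge k}S_{k'}$ is a union of $W$ closed sets, and $f_i=f_i^k$ outside it. For $j=\lfloor k/2\rfloor$, (11) and (12) give

$$\mathbb E\max_i\big\|(\Phi_i[f_i]-\Phi_i[f_i^k])(s,X_i^k)\big\|\le2\Lambda\,\mathbb E\max_i\|X_i^k-X_i^j\|+2\Lambda BWe^{\Lambda s-5\gamma(k-j)}.$$

The right side tends to zero uniformly on bounded time intervals. Gronwall's inequality then gives $\xi^k(t)\to\xi(t)$ in mean. Summing the increments yields

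$$\mathbb E\max_i\|\xi_i(t)-\xi_i^k(t)\|\le2Be^{\alpha t-\gamma k}.\tag{16}$$

*(iii) A bound for all times.* Put

$$H=\ln\frac{60B}{\theta\sqrt\varepsilon},\quad t_k=\frac{\gamma k/8-H}\alpha,\quad\epsilon_k=\frac{\theta q^{2k}}{12},\quad Z_k=\frac{Be^{\alpha t_k}}{\epsilon_k}.$$

Consider $k$ with $t_k\ge0$, so that $k\ge1$ and $Z_k\ge1$. Let $\mathcal B_k$ be the event that $\|x_i(t)-z^*\|\le\epsilon_k$ for some $i$ and some $t\in[0,t_k]$.

By (12), $\|x_i(t)-x_i(s)\|\le B|e^{\Lambda t}-e^{\Lambda s}|$. So a deterministic grid of at most $2Z_k$ times approximates every $x_i$ on $[0,t_k]$ within $\epsilon_k$. On $\mathcal B_k$, one of the following occurs at some grid time.

- We have $\max_i\|\xi_i-\xi_i^k\|>\epsilon_k$. By (16), this has probability at most $2Z_ke^{-\gamma k}$ at each grid time.
- Some $o_i(\xi_i^k)$ is within $3\epsilon_k$ of $z^*$, and so lies in $S_{2k}$. By (11), this has probability at most $e^{-5\gamma k}$ at each grid time.

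Since $q^{-2}\le e^{\gamma/4}$, we have $Z_k\le\frac15\sqrt\varepsilon\,e^{3\gamma k/8}$. Therefore

$$\sum_k\mathbb P(\mathcal B_k)\le\sum_k6Z_k^2e^{-\gamma k}\le\frac{6\varepsilon}{25}\sum_{k\ge1}e^{-k/4}<\varepsilon.$$

Suppose that no $\mathcal B_k$ occurs. Given $t\ge0$, take $k=\lceil8(\alpha t+H)/\gamma\rceil$. Then $t\le t_k$, and

$$\|x_i(t)-z^*\|>\epsilon_k\ge\frac\theta{15}\exp\Big(-\frac{17\theta(\alpha t+H)}\gamma\Big).$$

Since $H\le\ln(B\kappa/\varepsilon)$ and $\gamma\ge\Lambda T_D$, this proves (5). ∎

### C. Appendix C

Give $\xi_i=(x_i,v_i,\lambda_i)$ the maximum of the three norms. The right sides of the differential equations in (6) are 7-Lipschitz, and the only probe is $y_i$. Since $T\ge7/\Lambda$, Definition 1 holds with $B=1$.

Rescale time so that $T=1$ and $\tau\le1/C_0$. Translate $z^*$ to zero, let $F(x)=\sum_i\pi_if_i(x_i)$, and define

$$P(x)=\frac{F(x)-F(0)-\langle\nabla F(0),x\rangle}{l\chi}.$$

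This function is nonnegative, convex and $(1/\chi)$-smooth. On consensus vectors, $P(x)\ge r^2\|x\|^2/2$. Replace $\lambda$ by $\lambda+\nabla F(0)/(l\chi)$, which stays in the range of $\mathcal L$.

Write $\|u\|_{\mathcal L}^2=\langle u,\mathcal Lu\rangle$ and $\|u\|_*^2=\langle u,\mathcal L^\dagger u\rangle$, where $\mathcal L^\dagger$ is the pseudoinverse. We have $r^2\chi\le1$ and

$$\|u\|_{\mathcal L}\le\|u\|,\qquad\|u\|_*^2\le\chi\|u\|^2,\qquad\|\Pi u\|^2\le\chi\|u\|_{\mathcal L}^2.\tag{17}$$

Set

$$g=\nabla P(y),\quad d=y(t-\tau)-y(t),\quad\eta=v+rx,\quad\omega=\lambda+\mathcal Ly,\quad w=\omega-\mathcal L\eta.$$

Then $\eta=(1-r)v+ry$ and $\eta+\dot\eta=\dot y+ry$. The dynamics give

$$\dot\eta+rv+g+\omega=-\mathcal Ld,\tag{18}$$

together with $\dot w=\mathcal L(\eta+rd)$ and $\dot\omega=\mathcal L(\eta+\dot\eta+rd)$.

*(i) An energy inequality.* Take the inner product of (18) with $\eta$ and with $\eta+\dot\eta$, and add the results. Monotonicity gives $\langle g,v\rangle\ge\langle\nabla P(x),v\rangle$, so

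$$\langle g,2\eta+\dot\eta\rangle\ge\frac d{dt}\big[(1-r)P(x)+P(y)\big]+2r\langle g,y\rangle.$$

The coupling term is

$$\langle\omega,2\eta+\dot\eta\rangle=\|\eta\|_{\mathcal L}^2+\frac12\frac d{dt}\big(\|w\|_*^2+\|\omega\|_*^2\big)-r\langle w+\omega,d\rangle.$$

The remaining terms on the left equal

$$\|\dot\eta\|^2+r(2+r)\|v\|^2+\frac d{dt}\Big(\|\eta\|^2+r^2\|x\|^2+\frac r2\|v\|^2\Big).$$

Define $Q=\|\eta\|_{\mathcal L}^2+\|\dot\eta\|^2$ and

$$V=\|\eta\|^2+r^2\|x\|^2+\frac r2\|v\|^2+(1-r)P(x)+P(y)+\frac12\|w\|_*^2+\frac12\|\omega\|_*^2.$$

We obtain

$$\dot V\le-2r\big(\|v\|^2+\langle g,y\rangle\big)-Q+\big(3\sqrt Q+r\|w+\omega\|_*\big)\|d\|_{\mathcal L}.\tag{19}$$

*(ii) Decay of the integral state.* Let $V_1=r\langle v,\mathcal L^\dagger\omega\rangle$ and $V_2=\frac12\|\lambda\|_*^2$. Then

$$\dot V_1=-r\|\omega\|_*^2-r\langle2rv+g+\mathcal Ld,\mathcal L^\dagger\omega\rangle+r\big\langle v,\Pi\big((1-r)v+ry+\dot\eta+rd\big)\big\rangle,$$

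$$\dot V_2\le r\|\lambda\|_*\big(\|\omega\|_*-\|\lambda\|_*+\|d\|_{\mathcal L}\big).$$

Cocoercivity gives $\|g\|_*^2\le\chi\|g\|^2\le\langle g,y\rangle$. Also $\|y\|_{\mathcal L}=\|\omega-\lambda\|_*$. By (17) and Young's inequality,

$$\dot V_1+\dot V_2\le-\frac r4\big(\|\omega\|_*^2+\|\lambda\|_*^2\big)+Cr\big(\|v\|^2+\langle g,y\rangle+Q+\|d\|_{\mathcal L}^2\big).\tag{20}$$

For a small absolute constant $\epsilon>0$, put

$$U=V+\epsilon(V_1+V_2),\qquad E=\|v\|^2+P(y)+\|\omega\|_*^2+\|\lambda\|_*^2.$$

We claim that $U\asymp E$. The lower bound follows from $V\ge\frac12\|v\|^2+P(y)+\frac12\|\omega\|_*^2\ge|V_1|$.

For the upper bound, smoothness and nonnegativity give $P(u)\le2P(u')+\|u-u'\|^2/\chi$. With $\bar y=y-\Pi y$, this yields

$$\tfrac12r^2\|\bar y\|^2\le P(\bar y)\le2P(y)+\|y\|_{\mathcal L}^2\le CE.$$

Together with (17), this bounds $r^2\|y\|^2$ by $CE$. It follows that $r^2\|x\|^2$, $\|\eta\|^2$, $P(x)$ and $\|w\|_*^2$ are all at most $CE$, which proves the claim.

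Combining (19), (20) and $\langle g,y\rangle\ge P(y)$, we get absolute constants $c',C'>0$ with

$$\dot U\le-c'(rE+Q)+C'\|d\|_{\mathcal L}^2.$$

*(iii) The latency.* Since $\dot y=\eta+\dot\eta-ry$, we have $\|\dot y\|_{\mathcal L}^2\le6(rE+Q)$. Define

$$J(t)=\int_{t-\tau}^t\|\dot y(s)\|_{\mathcal L}^2\,ds,\qquad Y(t)=\int_{t-\tau}^t(s-t+\tau)\|\dot y(s)\|_{\mathcal L}^2\,ds.$$

Then $\|d\|_{\mathcal L}^2\le\tau J$, $Y\le\tau J$ and $\dot Y=\tau\|\dot y\|_{\mathcal L}^2-J$. For $C_0$ large enough,

$$\frac d{dt}(U+Y)\le-(c'-6\tau)(rE+Q)-(1-C'\tau)J\le-cr(U+Y).$$

The initialization gives $Y(0)=0$ and, in the original coordinates, $E(0)\le C\chi^{-1}(\|z^*\|^2+G^2/l^2)$. Using $r^2\|x\|^2\le CE$ and restoring the time scale proves the theorem. ∎

### D. Appendix D

Give weight at least $1/4$ to each of two agents at distance $\Delta$. Then $D=\Delta$, and Theorem 1 gives the upper bound on $\inf_\pi\rho^*$.

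For the lower bound, we use a tree weighting like that of [19]. Fix $\pi$ and a breadth-first spanning tree with root $i_0$. Let $b_i$ be the $\pi$-weight of the subtree rooted at $i$, and put $m_i=\pi_i+b_i/\Delta$. Then $Z=\sum_im_i\le3$.

Use the weights $m_i/Z$ and the costs $(\pi_i/m_i)f_i$. The objective becomes $f/Z$, so Assumption 1 holds with condition number $3\kappa$. On the edge from $i$ to its parent $j(i)$, set

$$m_ia_{i,j(i)}=m_{j(i)}a_{j(i),i}=\frac{b_i}{4\Delta}.$$

The subtree weights of the children of $i$ sum to at most $b_i$, so $\sum_ja_{ij}\le1/2$. For $i\ne i_0$, the numbers $m_j$ in the subtree of $i$ sum to at most $2b_i$. The Cauchy–Schwarz inequality along paths to the root gives

$$\sum_im_i\|x_i-x_{i_0}\|^2\le2\Delta\sum_{i\ne i_0}b_i\|x_i-x_{j(i)}\|^2=8\Delta^2Z\langle x,\mathcal Lx\rangle.$$

Hence $\chi=8\Delta^2$ is admissible, and Theorem 2 applies. ∎

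### E. Appendix E

On the three-legged tree, $\sum_i|x_i-x_{\mathrm{center}}|^2\le M^2x^{\mathrm T}Lx$. Thus $\chi=6M^2$ is admissible, and Theorem 2 proves the claim about Algorithm 1.

For (7) and (8), assume $\rho>0$ and rescale time so that $\tau=1$. The difference between the second and third legs obeys a linear equation with constant forcing at the tip. Its coupling matrix is the Laplacian of a path grounded at the center. The largest eigenvalue of this matrix is at least one. The smallest is at most $3/M^2$, as the test vector $(1,\dots,M)$ shows. The ratio $\epsilon$ of the smallest to the largest therefore satisfies $\epsilon\le3/M^2\le1/160$.

Every eigenvector of this irreducible tridiagonal matrix is nonzero at the tip. So the Laplace transforms of the two extreme modes are nonzero multiples of $1/(p+e^{-s}\varphi)$ and $1/(p+\epsilon e^{-s}\varphi)$, where

$$\begin{aligned}
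p&=s^2,&\varphi&=k_Ds^2+k_Ps+k_I&&\text{for (7)},\\
p&=s^2(s+a),&\varphi&=k_Ps+k_I&&\text{for (8)},
\end{aligned}$$

and all coefficients are nonnegative. Neither denominator has a zero in $\operatorname{Re}s>-\rho$. In particular, $k_I>0$.

*(i) Stability bounds the gains.* Write $\Psi(s)=e^sp(s)+\varphi(s)=\sum_jh_js^j$. As a polynomial in $s$ and $e^s$, it has a term of maximal degree in both variables, and its zeros lie in the open left half-plane. For such a function, Pontryagin's theorem [21] states that the real and imaginary parts of $\Psi(\mathrm i\omega)$, extended to entire functions of $\omega$, have only real, simple, interlacing zeros. Hadamard factorization then gives

$$\Psi(s)=h_0\prod_{k\ge1}\Big(1+\frac{s^2}{\alpha_k^2}\Big)+h_1s\prod_{k\ge1}\Big(1+\frac{s^2}{\beta_k^2}\Big),$$

with $h_0,h_1>0$ and $0<\alpha_1<\beta_1<\alpha_2<\cdots$.

By the Hermite–Biehler criterion, truncating both products at the same index gives a Hurwitz polynomial. All minors of the Hurwitz matrix of such a polynomial are nonnegative [22]. Passing to the limit in the $2\times2$ minors gives $h_jh_{j+3}\le h_{j+1}h_{j+2}$.

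For (7), $(h_0,\dots,h_5)=(k_I,k_P,1+k_D,1,\frac12,\frac16)$. Hence $k_D\le2$, $k_P\le6$ and $k_I\le18$.

For (8), $(h_0,\dots,h_4)=(k_I,k_P,a,1+a,1+\frac a2)$. Hence $k_P\le2a$ and $k_I\le2a\bar a$, where $\bar a=\min(a,1)$.

*(ii) A slow mode remains.* Suppose that $|\epsilon e^{-s}\varphi/p|\le\zeta\le1/2$ on $|s|=R$. By Rouché's theorem, $p$ and $p+\epsilon e^{-s}\varphi$ have equally many zeros in the disc. By the argument principle and integration by parts, the sums of these zeros differ in modulus by

$$\left|\frac1{2\pi\mathrm i}\oint_{|s|=R}\log\big(1+\epsilon e^{-s}\varphi/p\big)\,ds\right|\le2R\zeta.$$

There are three cases.

- For (7), take $R=1$ and $\zeta=71\epsilon$. There are two zeros, with sum of modulus at most $142\epsilon$.
- For (8) with $\bar a\ge80\epsilon$, take $R=\bar a/2$. On this circle $|p|\ge a\bar a^2/8$ and $|\varphi|\le3a\bar a$, so $\zeta=40\epsilon/\bar a$ works. There are two zeros, with sum of modulus at most $40\epsilon$.
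- For (8) with $a<80\epsilon\le1/2$, take $R=1$ and $\zeta=9\epsilon$. There are three zeros, with sum of modulus at most $a+18\epsilon\le98\epsilon$.

In each case some zero has real part at least $-71\epsilon$. Thus $\rho\le71\epsilon\le213/M^2$, and restoring $\tau$ completes the proof. ∎
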